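\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pbdn}{\mathcal{PBD}_n}
\newcommand{\dtv}{d_{TV}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}

\title{Testing Poisson Binomial Distributions\\ with the Optimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to decide, with error probability $\delta$, whether a distribution on $\{0,\ldots,n\}$ is a Poisson Binomial distribution or is $\eps$-far from every such distribution. The answer is
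\[
\Theta\Big(\big(n^{1/4}\sqrt{\log(1/\delta)}+\log(1/\delta)\big)\big/\eps^{2}\Big),
\]
with no restriction on the relative sizes of $n$, $1/\eps$ and $1/\delta$. For constant $\delta$ this is $\Theta(n^{1/4}/\eps^2)$. The best earlier upper bound was $O\big((n^{1/4}\log^{1/4}(1/\eps)+\log^2(1/\eps))/\eps^2\big)$. The main ingredient is a structure theorem. Around every point and at every scale, the set of Poisson Binomial distributions is close to a union of $\exp(\mathrm{polylog}\,n)$ parallel affine subspaces.
\end{abstract}

\section{Introduction}\label{sec:intro}

How many observations of a count does it take to check that the count could be a sum of $n$ independent coin flips with unknown biases? The law of such a sum is called a Poisson Binomial distribution (PBD), and we write $\pbdn$ for the set of these laws. Acharya and Daskalakis~\cite{AD15} posed the question in the following form.

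\medskip\noindent{\sc PbdTesting:} From independent samples of a distribution $P$ on $\{0,\ldots,n\}$, accept if $P\in\pbdn$ and reject if $\dtv(P,\pbdn)>\eps$, erring with probability at most $\delta$.

\medskip
Their tester, and the later one of Canonne, Diakonikolas and Stewart~\cite{CDS18}, use respectively
\[
O\Big(\frac{n^{1/4}\log^{1/2}(1/\eps)}{\eps^2}+\frac{\log^{5/2}(1/\eps)}{\eps^6}\Big)\log\frac1\delta
\quad\text{and}\quad
O\Big(\frac{n^{1/4}\log^{1/4}(1/\eps)}{\eps^2}+\frac{\log^{2}(1/\eps)}{\eps^2}\Big)\log\frac1\delta
\]
samples. The second is the best published bound that we know of.

Both testers learn $P$ along the way, and the additive terms pay for this. A better learner would not remove them, because learning a PBD takes $\Theta(\eps^{-2}\sqrt{\log(1/\eps)})$ samples in the worst case~\cite{DKS16a}. The difficulty is greatest when $\eps$ is very small compared with $1/n$. The set $\pbdn$ has nonempty interior in the probability simplex, so at small scales it has up to $n$ degrees of freedom. It is also nonconvex, with a highly singular boundary. We show that a tester need not pay for any of this.

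\begin{Theorem}\label{thm:main}
For all $n\ge1$, $0<\eps<1$ and $0<\delta\le1/3$, {\sc PbdTesting} can be solved with
\[
O\left(\frac{n^{1/4}\sqrt{\log(1/\delta)}+\log(1/\delta)}{\eps^2}\right)
\]
samples. For $\delta=1/3$ it can be solved with $O(n^{1/4}/\eps^2)$ samples in time $\tilde O(n^{1/4}/\eps^2)+(1/\eps)^{O(\log\log(1/\eps))}$.
\end{Theorem}

The proof is in Section~\ref{sec:test}. The running time is that of~\cite{CDS18} up to logarithmic factors, and it improves on the $(1/\eps)^{O(\log^2(1/\eps))}$ term of~\cite{AD15}. The fast tester can be repeated $O(\log(1/\delta))$ times, as in those papers. We claim no time bound for the tester with the optimal dependence on $\delta$, and we have not tried to make any constants small. Section~\ref{sec:lower} shows that the sample bound is tight in all three parameters.

\begin{Theorem}\label{thm:lower}
There is a constant $\eps_0>0$ such that, for all $n\ge2$, $\eps\le\eps_0$ and $\delta\le1/3$, {\sc PbdTesting} requires $\Omega\big((n^{1/4}\sqrt{\log(1/\delta)}+\log(1/\delta))/\eps^2\big)$ samples.
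\end{Theorem}

Both theorems rest on the following description of $\pbdn$, proved in Section~\ref{sec:structure}. Its point is that the bound on $|\cM|$ does not depend on the scale $r$.

\begin{Theorem}\label{thm:structure}
Let $n$ exceed a suitable absolute constant. Let $P_*\in\pbdn$, $r>0$, and $\cK=\{P\in\pbdn:\|P-P_*\|_2\le r\}$. There are a linear subspace $V\subseteq\RR^{n+1}$ and a set $\cM\subseteq\cK$ with $\log|\cM|=O(\log^7n)$ such that:
\begin{itemize}
\item[(a)] every $P\in\cK$ is within $\ell_2$ distance $r/n^3$ of $\cM+V$;
\item[(b)] if $P\in\cK$, $u\in V$ and $\|u\|_2\le3r$, then $P+u$ is within $\ell_2$ distance $r/n^3$ of $\pbdn$.
\end{itemize}
If $P_*=\mathrm{Binomial}(n,p)$, one can take $V=\{0\}$.
\end{Theorem}

\subsection{Related work and our approach}

Testing PBDs was also studied in~\cite{CDGR16}, within a general framework for shape restrictions. The lower bound $\Omega(n^{1/4}/\eps^2)$ for constant $\delta$ is due to~\cite{AD15}, whose argument takes $\eps>100/\sqrt n$. For identity testing on $m$ points the optimal sample size is $\Theta((\sqrt{m\log(1/\delta)}+\log(1/\delta))/\eps^2)$~\cite{DGPP18}, and Zhang~\cite{Zha26} recently gave instance-optimal bounds for every $\delta$. Those two results concern a single known null distribution. Our theorems say that testing against all of $\pbdn$ costs the same as identity testing on $\sqrt n$ points.

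\paragraph{Our Approach.} We follow the plan of~\cite{AD15} and of Acharya, Daskalakis and Kamath~\cite{ADK15}: select a candidate from the class, then run a tolerant test in a weighted $\ell_2$ norm. There are two cases.
\begin{itemize}
\item {\bf Coarse case: $\eps>n^{-3}$.} Here $\pbdn$ has a fine enough cover of size $\exp(O(\log^2n))$, so selecting a candidate is cheap. What we need is a tolerant test with the optimal dependence on $\delta$. We use a split likelihood ratio in the style of~\cite{WRB20}.
\item {\bf Fine case: $\eps\le n^{-3}$.} We locate $P$ in an $\ell_2$ ball of radius $2\eps$ and apply Theorem~\ref{thm:structure}. The component of $P$ along $V$ may be expensive to learn. By (b), however, it hardly affects the distance from $P$ to $\pbdn$, so we project it away. By (a), few candidates remain.
\end{itemize}

The proof of Theorem~\ref{thm:structure} uses several classical tools. Counting sign changes against zeros comes from the theory of Chebyshev systems~\cite{KS66}. The fact that extremal real-rooted polynomials have few distinct roots, with alternating multiplicities, goes back to work on Vandermonde maps~\cite{Arn86,Kos89}. A related principle was applied to PBDs in~\cite{DKS16b}. We also use rational functions like Newman's~\cite{New64}, and interpolation at weighted Fekete points. The central new step is Lemma~\ref{lem:reduce}, which lets one subspace serve for an entire ball.

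\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{0,\ldots,n\}$ and treat distributions on $[n]$ as vectors, so that $\dtv(P,Q)=\frac12\|P-Q\|_1$. Quotients of vectors and inequalities between them are pointwise. Logarithms are natural. The \emph{parameters} of a PBD are the means of its $n$ summands. We use two known results.

\begin{Theorem}[\cite{DKS16b}]\label{thm:dks}
Let $0<\eta\le1/2$ and $P\in\pbdn$. Some $Q\in\pbdn$ with $O(\log(1/\eta))$ distinct parameters has $\dtv(P,Q)\le\eta$. With probability $9/10$, such a $Q$ can be found from $\tilde O(1/\eta^2)$ samples of $P$ in time $(1/\eta)^{O(\log\log(1/\eta))}$.
\end{Theorem}

Rounding the parameters to multiples of $\eta/n$ shows that $\pbdn$ has a $2\eta$-cover in total variation of size $(n/\eta)^{O(\log(1/\eta))}$.

\begin{Lemma}[Talagrand's inequality, see \cite{Bou02}]\label{lem:conc}
Let $\bar P$ be the empirical distribution of $k$ samples from $P$. Let $\mathcal F$ be a compact family of functions on $[n]$ with $|f|\le b$ and $\sum Pf^2\le v^2$, and let $Z=\max_{f\in\mathcal F}|\sum f(\bar P-P)|$. For $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,
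\[
Z=O\big(\EE Z+v\sqrt{\lambda/k}+b\lambda/k\big).
\]
\end{Lemma}

For a single function the term $\EE Z\le v/\sqrt k$ can be dropped. Taking $\mathcal F$ to be the unit $\ell_2$ ball gives $\|\bar P-P\|_2=O(\sqrt{\lambda/k})$ when $\lambda\le k$.

\begin{Definition}\label{def:W}
For $a\in[n]$ and $s\in\{1,\ldots,n+1\}$, let $W(x)=C_1s/(s+|x-a|)^2$, where $C_1\ge9$ is a large integer constant. Let $\langle f,g\rangle_W=\sum_xf(x)g(x)/W(x)$, with norm $\|\cdot\|_W$. A distribution $Q$ is \emph{tame} if $Q\le W$ and $\sum Q/W\le\sqrt n$.
\end{Definition}

We have $W\ge n^{-2}$ and $\sum W\le C_0:=3C_1$. Hence
\begin{equation}\label{eq:norms}
\|f\|_2\le\|f\|_1\le\sqrt{C_0}\,\|f\|_W,\qquad \|f\|_W\le n\|f\|_2,\qquad \|f/W\|_\infty\le n\|f\|_W.
\end{equation}
Call $a\le b$ in $[n]$ \emph{approximate quartiles} of $P$ if each of $[0,a]$, $[a,b]$ and $[b,n]$ has mass at least $1/5$.

\begin{Lemma}\label{lem:envelope}
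Let $P\in\pbdn$ have mean $\mu$ and variance $\sigma^2$.
\begin{itemize}
\item[(i)] If $a,b$ are approximate quartiles of $P$ and $s=b-a+1$, then $s=\Theta(1+\sigma)$ and $|a-\mu|=O(s)$.
\item[(ii)] If $s=\Theta(1+\sigma)$, $|a-\mu|=O(s)$, and $C_1$ is large in terms of the implied constants, then $P\le W/2$ and $\sum P/W\le\sqrt n/2$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $X\sim P$. Multiplying the characteristic functions of the summands gives
\begin{equation}\label{eq:char}
|\EE e^{i\theta X}|\le\exp(-2\sigma^2\sin^2(\theta/2)).
\end{equation}
By Fourier inversion, $\max P=O(1/(1+\sigma))$. In (i), this and $P([a,b])\ge1/5$ give $1+\sigma=O(s)$. Chebyshev's inequality gives $|a-\mu|,|b-\mu|\le\sqrt5\sigma$, and (i) follows.

In (ii) we have $\EE(s+|X-a|)^2=O(s^2)$, so $\sum P/W=O(s)/C_1=O(\sqrt n)/C_1$. By Chebyshev's inequality, some $y=a+O(s)$ has $P(y)=\Omega(1/s)=\Omega(\max P)$. PBDs are unimodal, so every point between $y$ and $x$ has mass $\Omega(P(x))$. Therefore $P(x)|x-y|^3=O(\EE(X-y)^2)=O(s^2)$. Together with $P(x)=O(1/s)$, this gives $P=O(W/C_1)$.
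\end{proof}

\section{Local Structure of PBD's}\label{sec:structure}

This section proves Theorem~\ref{thm:structure}. Throughout, $n$ is large and $\tau=n^{-30}$. Polynomials called $p$ or $q$, with or without subscripts, are real.

For a finite multiset $S\subseteq[-1,1]$ and an integrable $\xi:[-1,1]\to\RR$, let
\[
N_S(t)=|S\cap[-1,t]|,\qquad B_S(w)=\prod_{t\in S}(w-t),\qquad \cC[\xi](w)=\int_{-1}^1\frac{\xi(t)}{w-t}\,dt.
\]
Points are always counted with multiplicity. For nonreal $w$,
\begin{equation}\label{eq:exp}
B_S(w)=(w-1)^{|S|}\exp\big(\cC[N_S](w)\big).
\end{equation}
A \emph{configuration} is a multiset $T$ of $n$ points of $[-1,1]$. It describes the PBD $P_T$ with parameters $(1+t)/2$, $t\in T$. Put $\ell_T=\cC[N_T]$. For $f\in\RR^{n+1}$ let $\hat f(w)=\sum_xf(x)z^x$, where $z=(w-1)/(w+1)$. Then
\[
\hat P_T(w)=B_T(w)/(w+1)^n,\qquad \hat P_{T'}=\hat P_T\exp(\ell_{T'}-\ell_T).
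\]

Let $\Gamma$ be the set of $w$ for which $z^{2n}=-1$. It consists of $n$ conjugate pairs on the imaginary axis, with $1/(2n)\le|w|\le2n$. In particular
\begin{equation}\label{eq:crude}
|\ell_{T'}-\ell_T|\le4n^2\quad\text{on }\Gamma.
\end{equation}
We work in the real vector space of functions $h:\Gamma\to\mathbb C$ with $h(\bar w)=\overline{h(w)}$. Let $\|h\|_\Gamma^2=\sum_{w\in\Gamma}|h(w)|^2$, so that $\|\hat f\|_\Gamma=\sqrt{2n}\|f\|_2$. A \emph{weight} is a positive function in this space. We fix a weight $\rho$ and write $\|h\|=\|\rho h\|_\Gamma$, with inner product $\langle\cdot,\cdot\rangle$. The weight $\rho$ is arbitrary until Step 5.

The plan is as follows. Step 1 attaches to each configuration a \emph{skeleton}, which measures its degrees of freedom. Step 2 collects approximation tools. Step 3 shows that all differences $\ell_{T'}-\ell_T$ lie near a space whose dimension is about the size of the skeleton of $T$. Step 4 shows that a locally smallest skeleton is dominated by the skeleton of every configuration in a much larger ball. Step 5 deduces that all but $\mathrm{polylog}\,n$ directions of that space are feasible throughout the ball. Step 6 passes from $\ell_T$ back to $P_T$.

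\paragraph{Step 1: Skeletons.}
List the distinct points of $T\cap(-1,1)$ in increasing order. Group them greedily into \emph{blocks}, closing a block as soon as its total multiplicity is at least $2$. A final simple point may be left over. Thus a block is either one multiple point, or a simple point together with the next point. The \emph{skeleton} $\sk(T)$ consists of two copies of the last point of each block. Its size is even and at most $n$.

Write $S\preceq_aZ$ if $|S\cap I|\le|Z\cap I|+a$ for every interval $I$. Let $\disc(S,Z)=\max_t|N_S(t)-N_Z(t)|$. A \emph{sign set} of a step function $\xi$ is a smallest set $Z\subseteq(-1,1)$ such that $B_Z\xi\ge0$ almost everywhere or $B_Z\xi\le0$ almost everywhere.

\begin{Claim}\label{clm:signs}
Every sign set $Z$ of $N_{T'}-N_T$ satisfies $Z\preceq_3\sk(T)$ and $Z\preceq_3\sk(T')$.
\end{Claim}
\begin{proof}
Suppose an interval $I$ contains $j\geq4$ points of $Z$. By minimality, each of the $j-1$ gaps between them contains a point outside $T\cup T'$ where $N_{T'}-N_T\ne0$, and the signs at these points alternate. So there are at least $(j-3)/2$ disjoint open subintervals of $I$ across which this integer-valued function drops by at least $2$. Each contains at least two points of $T$, counted with multiplicity, and hence contains the last point of a block. Thus $|\sk(T)\cap I|\ge j-3$. The statement for $T'$ is symmetric.
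\end{proof}

Let $g$ be real analytic near $[-1,1]$. Call $g$ \emph{critical} for $T$ if $g(t)=0$ at every point of $T\cap(-1,1)$, and $g'(t)\ge0$ at the multiple ones. If $g=G'$, these are the first-order conditions for $T$ to minimize $\sum_{t\in T}G(t)$. Indeed, an interior point can be moved in either direction, and replacing two copies of $t$ by $t\pm\sqrt\eta$ changes the sum by $\eta g'(t)+O(\eta^2)$.

\begin{Claim}\label{clm:zeros}
If $g\not\equiv0$ is critical for $T$, and $Z$ is its multiset of zeros in $[-1,1]$, then $\sk(T)\preceq_3Z$.
\end{Claim}
\begin{proof}
Let $I$ be the closed interval spanned by the last points of $j\ge2$ consecutive blocks. It suffices to find $2j-3$ zeros in $I$. Take a polynomial $g_0$ with $g_0=0$ and $g_0'=1$ on $T$. By Rouch\'e's theorem, adding a small positive multiple of $g_0$ to $g$ does not increase the number of zeros in $I$. So we may assume that $g'>0$ at the multiple points.

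The last $j-1$ blocks lie in $I$. Suppose $j_1$ of them consist of one multiple point and $j_2$ of two distinct points. These points give $j_1+2j_2$ zeros. Let $\{y\}$ be one of the $j_1$ blocks, other than the first, and let $x\in I$ be the multiple point preceding $y$. Since $x$ ends a block and $y$ begins one, the points of $T$ in $(x,y)$ form blocks of two simple points, so their number is even. But $g$ is positive just after $x$ and negative just before $y$, so it has an odd number of zeros in $(x,y)$. This gives one more zero. The intervals $(x,y)$ are disjoint, so there are at least $j_1+2j_2+(j_1-1)=2j-3$ zeros.
\end{proof}

\begin{Claim}\label{clm:match}
(i) If $S\preceq_aZ$, then some sub-multiset $Z'$ of $Z$ has $\disc(S,Z')\le a$. (ii) If $Z\preceq_aS$, then one can add pairs of equal points to $Z$ to obtain $Z'$ with $\disc(S,Z')\le a+1$.
\end{Claim}
\begin{proof}
(i) Sweep from left to right, taking points of $S$ first in case of ties. Each point of $S$ joins a queue. A point of $Z$ that finds the queue nonempty removes one element and is put in $Z'$. The length of the queue at $t$ is $N_S(t)-N_{Z'}(t)$. If it is positive, it equals $|S\cap I|-|Z\cap I|\le a$, where $I$ runs from the place where the queue last became nonempty to $t$.

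(ii) By (i), some $S'\subseteq S$ has $\disc(Z,S')\le a$. Add to $Z$ two copies of every second point of $S\setminus S'$.
\end{proof}

\paragraph{Step 2: Approximation on $\Gamma$.}

\begin{Lemma}\label{lem:rational}
\begin{itemize}
\item[(i)] There is a polynomial $q$ of degree $O(\log^2n)$, with no zeros on $\Gamma$, with the following property. For every integrable $\xi$, some $p$ with $\deg p<\deg q$ satisfies $|\cC[\xi]-p/q|\le\tau^2\int|\xi|$ on $\Gamma$.
\item[(ii)] For each integer $1\le a\le n$ there are $d_a=O(a\log^3n)$ and a polynomial $q_a$ of degree at most $d_a$, with no zeros on $\Gamma$, with the following property. Whenever $\disc(S,Z)\le a$, some $p$ with $\deg p\le d_a$ satisfies
\[
\Big|\frac{p\,B_S}{q_aB_Z}-1\Big|\le\tau\quad\text{on }\Gamma.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Let $E_\pm(w)=\prod_j(w\pm iy_j)^\nu$, where $y_j$ ranges over the powers of two in $[1/(4n),2n]$, and $\nu=O(\log n)$ satisfies $4n3^{-\nu}\le\tau^2$. Put $q=(E_+^2+E_-^2)/2$ and $E=E_+E_-$. These polynomials have rational coefficients and the same degree. On the real line, $E>0$ and $|q|\le E$.

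Let $w=iy\in\Gamma$ with $y>0$. Some $y_j$ lies in $[y/2,y]$, so the real number $\beta=E_-(w)/E_+(w)$ has $|\beta|\le3^{-\nu}$. Hence $q(w)\ne0$ and $|E(w)/q(w)|=2|\beta|/(1+\beta^2)\le2\cdot3^{-\nu}$. The same holds at $\bar w$. Now write
\[
\frac1{w-t}=\frac1{q(w)}\cdot\frac{q(w)-E(w)q(t)/E(t)}{w-t}+\frac{E(w)}{q(w)}\cdot\frac{q(t)}{E(t)}\cdot\frac1{w-t}.
\]
The first term is $1/q(w)$ times a real polynomial in $w$ of degree less than $\deg q$. The second has modulus at most $\tau^2$. Integrating against $\xi$ proves (i).

(ii) By \eqref{eq:exp}, $B_Z/B_S=(w-1)^je^h$, where $|j|\le a$ and $h=\cC[N_Z-N_S]$. On $\Gamma$ we have $|h|\le a\int dt/|w-t|=O(a\log n)$. By (i), $|h-p_0/q|\le2a\tau^2$ for some $p_0$. Let $F$ be the Taylor polynomial of $\exp$ of degree $J$. Its relative error at $y$ is at most $e^{2|y|}|y|^{J+1}/(J+1)!$. So for a suitable $J=O(a\log n)$ we get $|e^{-h}F(p_0/q)-1|\le\tau$ on $\Gamma$. Take $q_a=(w-1)^aq^J$ and $p=(w-1)^{a+j}q^JF(p_0/q)$.
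\end{proof}

For $\Omega\subseteq\Gamma$, let $\omega(w)=\prod_{u\in\Omega}(w-u)$, and let $L_u(w)=\omega(w)/((w-u)\omega'(u))$, $u\in\Omega$, be the Lagrange basis. If $\Omega$ consists of conjugate pairs, then $\omega>0$ on the real line.

\begin{Claim}\label{clm:nodes}
For every weight $\varpi$ and every $1\le m\le n$, there is a set $\Omega\subseteq\Gamma$ of $m$ conjugate pairs such that $\varpi(w)|L_u(w)|\le4n^2\varpi(u)$ for all $w\in\Gamma$ and $u\in\Omega$.
\end{Claim}
\begin{proof}
Choose $u_1,\ldots,u_m\in\Gamma$ to maximize $\prod_i\varpi(u_i)\prod_{i<j}|u_i^2-u_j^2|$, and let $\Omega=\{\pm u_i\}$. For $u=\pm u_i$,
\[
L_u(w)=\frac{w+u}{2u}\prod_{j\ne i}\frac{w^2-u_j^2}{u_i^2-u_j^2}.
\]
The first factor has modulus at most $4n^2$. The product has modulus at most $\varpi(u)/\varpi(w)$, since replacing $u_i$ by $w$ cannot increase the maximized quantity.
\end{proof}

\paragraph{Step 3: Functions with few sign changes.}
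Let $q_*=q\,q_{46}$ and $d=\deg q+d_{46}+48=O(\log^3n)$. Define the following space of functions on $\Gamma$:
\[
U(S)=\{p/(B_Sq_*):\ \deg p<|S|+d\}.
\]

\begin{Lemma}\label{lem:chord}
Let $|S|\le n$, and let $\xi$ be a step function with a sign set $Z\preceq_{45}S$. Then $h=\cC[\xi]$ is within distance $2\tau\|h\|$ of $U(S)$.
\end{Lemma}
\begin{proof}
Extend $Z$ to $Z'$ by Claim~\ref{clm:match}(ii), and let $B=B_{Z'}$. Then $B\xi$ has constant sign and $\disc(S,Z')\le46$. Choose $m$ with $\deg B<2m\le\deg B+2$, and apply Claim~\ref{clm:nodes} with $\varpi=\rho/|B|$. Put $\phi=B\xi/\omega$. Expand $B(t)/(\omega(t)(w-t))$ and $B(t)/\omega(t)$ in partial fractions in $t$, and integrate against $\xi$. This gives
\[
B(w)h(w)=\sum_{u\in\Omega}B(u)h(u)L_u(w)+\omega(w)\,\cC[\phi](w),\qquad
\int\phi=-\sum_{u\in\Omega}\frac{B(u)h(u)}{\omega'(u)}.
\]
Since $\phi$ has constant sign, the second identity gives $\int|\phi|\le\|h\|\sum_u1/(\varpi(u)|\omega'(u)|)$.

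In the first identity, the sum is a real polynomial by conjugate symmetry. Replace $\cC[\phi]$ by its approximation from Lemma~\ref{lem:rational}(i). We obtain $h_1=p_1/(Bq)$, with $\deg p_1<2m+\deg q$, such that on $\Gamma$
\[
\rho(w)|h(w)-h_1(w)|\le\tau^2\varpi(w)|\omega(w)|\int|\phi|
\le\tau^2\|h\|\sum_{u}|w-u|\frac{\varpi(w)|L_u(w)|}{\varpi(u)}\le32n^4\tau^2\|h\|.
\]
So $\|h-h_1\|\le\tau\|h\|/2$. By Lemma~\ref{lem:rational}(ii), some function $pB/(q_{46}B_S)$ with $\deg p\le d_{46}$ is within $\tau$ of $1$ on $\Gamma$. Its product with $h_1$ lies in $U(S)$ and is within $2\tau\|h\|$ of $h$.
\end{proof}

\paragraph{Step 4: Shrinking a skeleton.}
Let $D=d+4$.

\begin{Lemma}\label{lem:reduce}
If $\sk(T)\preceq_D\sk(T')$ fails, then there is a configuration $T''$ with
\[
|\sk(T'')|<|\sk(T)|\qquad\text{and}\qquad\|\ell_{T''}-\ell_T\|\le n^4\tau\,\|\ell_{T'}-\ell_T\|.
\]
\end{Lemma}
\begin{proof}
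Take an interval $I$ with $|\sk(T)\cap I|>|\sk(T')\cap I|+D$. Let $S$ be the multiset that agrees with $\sk(T')$ on $I$ and with $\sk(T)$ outside $I$. Define $m$ by $2m=|\sk(T)|-4$, so that $|S|+d\le2m$. Apply Claim~\ref{clm:nodes} with $\varpi=\rho/|B_Sq_*|$ to get $\Omega$. For $f=p/(B_Sq_*)\in U(S)$, Lagrange interpolation of $p$ gives
\begin{equation}\label{eq:norming}
\|f\|\le\sqrt{2n}\cdot4n^2\sum_{u\in\Omega}\rho(u)|f(u)|\le8n^3\|f\mathbf 1_\Omega\|.
\end{equation}
The configurations $T''$ with $\ell_{T''}=\ell_T$ on $\Omega$ form a nonempty compact set. Let $T''$ be one that minimizes $\sum_{t\in T''}t$.

\emph{The skeleton of $T''$ is smaller.} Take as variables the locations of the distinct interior points of $T''$ and, for each multiple one, a splitting parameter $\eta\ge0$ as in Step 1. The objective and the $2m$ real constraints are smooth in these variables. By the Fritz John multiplier rule, which needs no constraint qualification, some nontrivial linear combination of the objective and the constraints has zero derivative in each location and nonnegative derivative in each $\eta$. This says that some nontrivial real combination $g$ of the functions $1$, $\mathrm{Re}\frac1{u-t}$ and $\mathrm{Im}\frac1{u-t}$, with one $u$ from each pair in $\Omega$, is critical for $T''$. We have $g=p/\omega$ with $p\ne0$ and $\deg p\le2m$. By Claim~\ref{clm:zeros},
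\[
|\sk(T'')|\le2m+3<|\sk(T)|.
\]

\emph{The skeleton of $T''$ is dominated by that of $T$.} Since $T''\ne T$, the step function $\xi=N_{T''}-N_T$ is nonzero on some interval. It is orthogonal to $1/(u-t)$ for all $u\in\Omega$, hence to $p/\omega$ whenever $\deg p<2m$. A sign set $Z$ of $\xi$ has $\int B_Z\xi/\omega\ne0$, so $|Z|\ge2m$. For any interval $J$, apply Claim~\ref{clm:signs} first to the two intervals outside $J$ and then to $J$:
\[
|\sk(T'')\cap J|\le2m+3-(|Z\setminus J|-6)\le|Z\cap J|+9\le|\sk(T)\cap J|+12.
\]

\emph{$T''$ is close to $T$.} Let $Y$ be a sign set of $N_{T''}-N_{T'}$ or of $N_{T'}-N_T$. By Claim~\ref{clm:signs} and the last display, $Y\preceq_3\sk(T')$ and $Y\preceq_{15}\sk(T)$. The endpoints of $I$ cut any interval into at most three pieces, so $Y\preceq_{45}S$.

Put $h=\ell_{T''}-\ell_T$ and $h'=\ell_{T'}-\ell_T$. Lemma~\ref{lem:chord} applies to both $h-h'$ and $h'$. So some $f\in U(S)$ has $\|h-f\|\le2\tau(\|h\|+2\|h'\|)$. Since $h$ vanishes on $\Omega$, \eqref{eq:norming} gives $\|f\|\le8n^3\|h-f\|$. Therefore $\|h\|\le18n^3\tau(\|h\|+2\|h'\|)$, and so $\|h\|\le n^4\tau\|h'\|$.
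\end{proof}

\paragraph{Step 5: Directions that are feasible throughout a ball.}
Now fix $P_*$ and $r$. Let $T_0$ be any configuration such that, with $P_0=P_{T_0}$,
\begin{equation}\label{eq:center}
\|P_0-P_*\|_2\le2nr,\qquad\text{and}\qquad|\sk(T)|\ge|\sk(T_0)|\ \text{ whenever }\|P_T-P_0\|_2\le r.
\end{equation}
To find one, start at $P_*$ and keep moving a distance of at most $r$ to a configuration with a smaller skeleton. This stops after at most $n/2$ moves. Set
\[
S=\sk(T_0),\qquad h_T=\ell_T-\ell_{T_0},\qquad R=n^2r,\qquad \rho=\frac{\max\{|\hat P_0|,R\}}{n^3R}\ge n^{-3}.
\]
For $P_T\in\cK$, both $\|P_T-P_0\|_1$ and $\|\hat P_T-\hat P_0\|_\Gamma$ are at most $\sqrt{2n}\cdot3nr\le R$.

\begin{Claim}\label{clm:ball}
(i) If $P_T\in\cK$, then $\|h_T\|\le1$. (ii) If $\|h_T\|\le n^{20}$, then $S\preceq_D\sk(T)$.
\end{Claim}
\begin{proof}
(i) The function $|\hat P_0(iy)|^2=\prod_{t\in T_0}(y^2+t^2)/(y^2+1)$ is nondecreasing in $y>0$. Also $|\hat P_T-\hat P_0|\le R$ on the whole imaginary axis. Suppose $|\hat P_0(iy)|\ge2R$. Then $|e^{h_T}-1|\le R/|\hat P_0|\le1/2$ on the ray from $iy$ to $i\infty$, and $h_T\to0$ at infinity. By continuity $h_T$ is the principal logarithm of $e^{h_T}$ on this ray, so $|h_T(iy)|\le2R/|\hat P_0(iy)|$. At points of $\Gamma$ where $|\hat P_0|<2R$, use \eqref{eq:crude}. In both cases $\rho|h_T|\le8/n$, so $\|h_T\|\le1$.

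(ii) Otherwise Lemma~\ref{lem:reduce} gives $T''$ with a smaller skeleton than $T_0$ and with $\|h_{T''}\|\le n^{-6}$. Then $|h_{T''}|\le n^{-3}$ on $\Gamma$, so $\|\hat P_{T''}-\hat P_0\|_\Gamma\le2n^3R\|h_{T''}\|\le r$. This contradicts \eqref{eq:center}.
\end{proof}

Let $a=D+3$, and define
\[
V_1=U(S),\qquad V_0=\{q_ap/B_S:\ \deg p<|S|-a-d_a\},
\]
where $V_0=\{0\}$ if $|S|\le a+d_a$. Then $V_0\subseteq V_1$. A nonzero polynomial of degree less than $n$ cannot vanish on all of $\Gamma$, so
\begin{equation}\label{eq:gap}
\dim V_1-\dim V_0\le d+a+d_a=O(\log^6n).
\end{equation}

\begin{Lemma}\label{lem:free}
If $P_T\in\cK$, $v\in V_0$ and $\|v\|\le n^{12}$, then some configuration $T'$ has $\|h_{T'}-h_T-v\|\le\tau\|v\|$.
\end{Lemma}
\begin{proof}
For $x\in[0,1]$, let $T_x$ minimize $\|h_T+xv-h_{T_x}\|$ over all configurations, and let $\psi(x)$ be the minimum. The function $\psi$ is Lipschitz and $\psi(0)=0$. Fix $x$, and let $y=h_T+xv-h_{T_x}$. Since $\|y\|\le\|v\|$, we have $\|h_{T_x}\|\le1+2n^{12}$. By Claim~\ref{clm:ball}, $S\preceq_D\sk(T_x)$.

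Let $g(t)$ be the inner product of $y$ with the function $w\mapsto1/(w-t)$. Moving an interior point $t$ of $T_x$ to $t+\eta$ changes $y$ by $\eta/(w-t)+O(\eta^2)$. Splitting two copies of $t$ into $t\pm\sqrt\eta$ changes $y$ by $\eta/(w-t)^2+O(\eta^2)$. Neither move can decrease $\|y\|$, so $g$ is critical for $T_x$.

By Claims~\ref{clm:zeros} and~\ref{clm:match}(i), $g$ vanishes, with multiplicities, on a multiset $Z$ with $\disc(S,Z)\le a$. (If $g\equiv0$, take $Z=S$.) By partial fractions, $y$ is orthogonal to $p/B_Z$ whenever $\deg p<|Z|$.

Write $v=q_ap_0/B_S$, and take $p$ from Lemma~\ref{lem:rational}(ii) for $S$ and $Z$. Then $v'=p_0p/B_Z$ satisfies $\|v'-v\|\le\tau\|v\|$. Since $\deg(p_0p)<|S|-a\le|Z|$, we have $\langle y,v'\rangle=0$. Hence $|\langle y,v\rangle|\le\tau\|y\|\|v\|$.

Suppose $\psi$ is differentiable at $x\in(0,1)$. If $\psi(x)=0$, then $\psi'(x)=0$. Otherwise $\psi(x')\le\|y+(x'-x)v\|$ for all $x'$, with equality at $x'=x$, so $\psi'(x)=\langle y,v\rangle/\|y\|\le\tau\|v\|$. Integrating gives $\psi(1)\le\tau\|v\|$.
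\end{proof}

For $v\in V_0$ with $\|v\|=n^{12}$, Lemma~\ref{lem:free} and \eqref{eq:crude} give $|v|\le4n^2+n^{15}\tau\le5n^2$ on $\Gamma$. By scaling,
\begin{equation}\label{eq:small}
\max_\Gamma|v|\le5n^{-10}\|v\|\qquad\text{for all }v\in V_0.
\end{equation}

\paragraph{Step 6: Finishing the proof of Theorem~\ref{thm:structure}.}
By \eqref{eq:small}, the exponential is nearly linear along $V_0$. To make this precise, suppose that
\begin{equation}\label{eq:setup}
P_T\in\cK,\qquad h_{T'}-h_T=v+f,\qquad v\in V_0,\quad\|v\|\le2,\quad\|f\|\le2n^{-12}.
\end{equation}
Then $y=v+f$ satisfies $|y|\le3n^{-9}$ on $\Gamma$, and
\[
\hat P_{T'}-\hat P_T-\hat P_0v=\hat P_T\,(e^y-1-y)+\hat P_Tf+(\hat P_T-\hat P_0)v.
\]
Since $|\hat P_T|\le2n^3R\rho$, the right side has $\|\cdot\|_\Gamma$-norm at most
\[
2n^3R\,(9n^{-9}+2n^{-12})+10n^{-10}R\le r/n^3.
\]
For $v\in V_0$, let $\Lambda v$ be the vector $u\in\RR^{n+1}$ that minimizes $\|\hat u-\hat P_0v\|_\Gamma$. The map $\Lambda$ is linear, and we set $V=\Lambda V_0$. Orthogonal projection is a contraction, so \eqref{eq:setup} implies
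\begin{equation}\label{eq:linear}
\|P_{T'}-P_T-\Lambda v\|_2\le r/n^3\qquad\text{and}\qquad\|\widehat{\Lambda v}-\hat P_0v\|_\Gamma\le r/n^3.
\end{equation}

\emph{Proof of (b).} By Lemma~\ref{lem:free}, for every $P_T\in\cK$ and every $v\in V_0$ with $\|v\|\le1$, some $T'$ satisfies \eqref{eq:setup}. If $\|v\|=1$, then $n^3R\le\|\hat P_0v\|_\Gamma+R\|v\|_\Gamma$, and $\|v\|_\Gamma\le1$ by \eqref{eq:small}. The second bound in \eqref{eq:linear} then gives $\|\Lambda v\|_2\ge(n^3R-R-r)/\sqrt{2n}\ge3r$. So every $u\in V$ with $\|u\|_2\le3r$ equals $\Lambda v$ for some $v$ with $\|v\|\le1$. The first bound in \eqref{eq:linear} proves (b).

\emph{Proof of (a).} For $P_T\in\cK$ we have $\|h_T\|\le1$. By Claim~\ref{clm:signs} and Lemma~\ref{lem:chord}, $h_T$ is within $2\tau$ of $V_1$. Project these vectors $h_T$ onto $V_1\cap V_0^\perp$, and let $\cM\subseteq\cK$ be a maximal set whose projections are $n^{-12}$-separated. By \eqref{eq:gap} and the volume bound, $\log|\cM|=O(\log^7n)$.

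Given $P_{T'}\in\cK$, choose $P_T\in\cM$ whose projection is within $n^{-12}$ of that of $P_{T'}$. Let $v$ be the projection of $h_{T'}-h_T$ onto $V_0$. The remainder has norm at most $n^{-12}+4\tau$, so \eqref{eq:setup} holds, and \eqref{eq:linear} proves (a).

Finally, if $P_*=\mathrm{Binomial}(n,p)$, its skeleton has size at most $2$. The descent after \eqref{eq:center} then gives $|S|\le2$, so $V=\{0\}$. \qed

\section{Testing PBD's}\label{sec:test}

We fix a large constant $C$, and then a large constant $n_0\ge C$. Until Section~\ref{sec:overall}, we assume $n\ge n_0$, and implied constants do not depend on $C$. Let
\[
\lambda=\log(7/\delta),\qquad\gamma=\eps/\sqrt C,\qquad k=\big\lceil(n^{1/4}\sqrt\lambda+\lambda)/\gamma^2\big\rceil.
\]
Each of $\bar P_0,\ldots,\bar P_3$ is the empirical distribution of $k$ fresh samples from $P$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
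{\bf Algorithm 1.}
\begin{enumerate}
\item Let $a\le b$ be the first and third quartiles of $\bar P_0$. Define $W$ with $s=b-a+1$.
\item \emph{Coarse case} ($\eps>n^{-3}$). Let $\cK$ be the set of tame PBDs, and let $V=\{0\}$. Reject if $\cK$ is empty.

\emph{Fine case} ($\eps\le n^{-3}$). Find $P_*\in\pbdn$ with $\|P_*-\bar P_0\|_2\le\eps$. Reject if there is none, or if $\bar P_0$ is not tame. Take $\cK$ and $V$ from Theorem~\ref{thm:structure} with $r=2\eps$.
\item Let $\Pi$ be the orthogonal projection onto $V^\perp$ with respect to $\langle\cdot,\cdot\rangle_W$. Choose $Q\in\cK$ to minimize $\|\Pi(\bar P_1-Q)\|_W$.
\item \emph{Coarse case.} Accept if and only if the statistic $\cL$ in \eqref{eq:LR} is at most $e^{2\lambda}$.

\emph{Fine case.} Accept if and only if $\langle\Pi(\bar P_2-Q),\Pi(\bar P_3-Q)\rangle_W\le\eps^2/(2C_0)$.
\end{enumerate}
\end{minipage}}
\end{center}

With probability at least $1-2e^{-\lambda}$, the points $a,b$ are approximate quartiles of $P$ and $\|\bar P_0-P\|_2\le\eps/2$. This follows from the Dvoretzky--Kiefer--Wolfowitz inequality and Lemma~\ref{lem:conc}. We condition on this event. In the fine case it implies
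\begin{equation}\label{eq:close}
\|\bar P_0-P\|_1\le1/(2n^2)\le\tfrac12\min W.
\end{equation}
If $P\in\pbdn$, then Lemma~\ref{lem:envelope} shows that $P$ is tame and, with \eqref{eq:close}, that $\bar P_0$ is tame in the fine case. So Step 2 does not reject, and $P\in\cK$.

We next analyze Step 3. For use in Section~\ref{sec:time}, we allow an error $\zeta=2\eps/n^2$ in the minimization.

\begin{Lemma}\label{lem:select}
Let $P\in\pbdn$. With probability at least $1-2e^{-\lambda}$, every $Q\in\cK$ with $\|\Pi(\bar P_1-Q)\|_W\le\|\Pi(\bar P_1-P)\|_W+\zeta$ satisfies $\|\Pi(P-Q)\|_W=O(\gamma)$.
\end{Lemma}
\begin{proof}
There is a set $\cM\subseteq\cK$ with $\log|\cM|\le n^{1/4}$ that is a $\zeta$-cover of $\cK$ in the seminorm $\|\Pi(\cdot)\|_W$. In the coarse case this follows from \eqref{eq:norms} and the cover after Theorem~\ref{thm:dks}, with $\eta=n^{-7}$. In the fine case it follows from \eqref{eq:norms} and Theorem~\ref{thm:structure}(a).

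For $Q'\in\cM$, put $\Delta=\Pi(Q'-P)$. Then $|\Delta/W|\le1$. In the coarse case this holds because $P$ and $Q'$ are tame, and in the fine case because $\|\Delta/W\|_\infty\le4n^2\eps$. Also $\sum P(\Delta/W)^2\le\|\Delta\|_W^2$. Let $E=\Pi(\bar P_1-P)$. Apply Lemma~\ref{lem:conc} to each $\Delta/W$, with $\lambda+\log|\cM|\le k\gamma^2$ in place of $\lambda$, and also to the unit $\ell_2$ ball. With probability at least $1-2e^{-\lambda}$, we get $\|E\|_W\le n\eps$ and
\[
\langle E,\Delta\rangle_W=\sum(\Delta/W)(\bar P_1-P)=O(\gamma\|\Delta\|_W+\gamma^2)\qquad\text{for all }Q'\in\cM.
\]
Given $Q$ as in the statement, choose $Q'\in\cM$ within $\zeta$ of it. Then $\|E-\Delta\|_W\le\|E\|_W+2\zeta$. Squaring gives
\[
\|\Delta\|_W^2\le2\langle E,\Delta\rangle_W+4\zeta\|E\|_W+4\zeta^2=O(\gamma\|\Delta\|_W+\gamma^2+\eps^2/n).
\]
Since $n\ge C$, it follows that $\|\Delta\|_W+\zeta=O(\gamma)$.
\end{proof}

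\subsection{Coarse case}\label{sec:coarse}

Here $Q$ is a tame PBD. We must distinguish the case where $P\le W$ and $\|P-Q\|_W=O(\gamma)$ from the case where $\dtv(P,Q)>\eps$. We first treat a single symbol.

\begin{Lemma}\label{lem:bin}
There is a constant $c>0$ for which the following holds. Let $p\ge0$, $0\le q\le w$ and $0<\theta\le c\min\{1,w\}$. Let $X,Y$ be independent Poisson variables of mean $p$. Put $g=\theta(X-q)/w$ and $\cL=(1+g)^Ye^{-gq}$.
\begin{itemize}
\item[(i)] If $p\le w$, then $\log\EE\cL\le2\theta(p-q)^2/w$.
\item[(ii)] For every $p$, $\ \log\EE\cL^{-1/2}\le-\theta(q-p)_+^2/(4w)+O(\theta^2q/w)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $\Delta=p-q$, and note that $g\ge-\theta\ge-1/4$. Averaging over $Y$ gives
\[
\EE[\cL\mid X]=e^{g\Delta},\qquad\EE[\cL^{-1/2}\mid X]=e^U,\quad\text{where }U=p\big((1+g)^{-1/2}-1\big)+gq/2.
\]
If $p\le48w$, then $|\theta\Delta/w|\le1$, and the Poisson moment generating function gives
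\begin{equation}\label{eq:mgf}
\log\EE e^{\pm g\Delta}\le\pm\theta\Delta^2/w+p\theta^2\Delta^2/w^2\le(\pm1+48\theta)\,\theta\Delta^2/w.
\end{equation}
This proves (i). For (ii) we consider two ranges of $p$.

\emph{The range $p\le48w$.} Let $H(x)=\min\{x^2,|x|\}$ and $A=X-p$. For $g\ge-1/4$ we have $(1+g)^{-1/2}\le1-g/2+H(g)$. Also $H(x+y)\le4H(x)+4y^2$. Therefore
\[
U\le-g\Delta/2+4pH(\theta A/w)+192\,\theta^2\Delta^2/w.
\]
Let $M=\min\{A^2/p,|A|\}$, with $M=0$ if $p=0$. The quantity $pH(\theta A/w)$ is at most $p\theta^2A^2/w^2$, and it is also at most $48\theta M$. Since $e^x\le1+xe^x$,
\[
\EE e^{8pH(\theta A/w)}\le1+\frac{8p\theta^2}{w^2}\,\EE\big[A^2e^{384\theta M}\big]=1+O(\theta^2p^2/w^2).
\]
For $p<1$, the last step follows from $\EE[A^2e^{|A|}]=O(p)$. For $p\ge1$ it follows by Cauchy--Schwarz, since $\EE A^4\le4p^2$ and Bernstein's inequality gives $\Pr(M\ge t)\le2e^{-t/4}$. Another application of Cauchy--Schwarz, together with \eqref{eq:mgf}, gives
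\[
\log\EE e^U\le-\big(\tfrac12-O(\theta)\big)\theta\Delta^2/w+O(\theta^2p^2/w^2).
\]
Finally, $\theta^2p^2/w^2\le2\theta^2q/w+2c\,\theta\Delta^2/w$. This proves (ii) in this range when $c$ is small.

\emph{The range $p>48w$.} It suffices to show $\EE e^U\le1$. Let $\beta=48\theta\le\min\{1,p\}$ and $j=\max\{1,\lfloor p\rfloor\}\le p/\beta$. The function $\kappa(x)=1-(1+x)^{-1/2}$ is increasing and $1$-Lipschitz on $[-1/4,\infty)$, and $\kappa(x)\ge\min\{x,1\}/4$ for $x\ge0$. Since $g\ge\beta X/p-\theta$,
\[
U=-p\kappa(g)+gq/2\le\theta p-\tfrac\beta4\min\{X,j\}+\theta X/2.
\]
Write $X$ as a sum of $j$ independent Poisson variables of mean $p/j\le2$. Then $\min\{X,j\}$ is at least the number of nonzero summands, which is binomial with mean at least $p/3$. So $\EE e^{-\beta\min\{X,j\}/4}\le e^{-\beta p/24}=e^{-2\theta p}$. Also $\EE e^{\theta X/2}\le e^{\theta p}$. An increasing and a decreasing function of $X$ are negatively correlated, so $\EE e^U\le e^{\theta p}e^{-2\theta p}e^{\theta p}=1$.
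\end{proof}

\paragraph{Finishing the Coarse Case:}
Let $J=\{x:W(x)\ge\eps/(2\sqrt n)\}$. Since $Q$ is tame, it has mass at most $\eps/2$ outside $J$. So by Cauchy--Schwarz,
\begin{equation}\label{eq:far}
\dtv(P,Q)>\eps\quad\Longrightarrow\quad\sum_{x\in J}\frac{(Q(x)-P(x))_+^2}{W(x)}\ge\frac{\eps^2}{4C_0}.
\end{equation}
Draw two independent samples whose sizes are Poisson with mean $k$. The counts $X_x$ and $Y_x$ of the symbols in the two samples are independent Poisson variables of mean $kP(x)$. Let
\begin{equation}\label{eq:LR}
\theta=\frac{\sqrt C\lambda}{k\eps^2},\qquad g_x=\theta\,\frac{X_x-kQ(x)}{kW(x)},\qquad\cL=\prod_{x\in J}(1+g_x)^{Y_x}e^{-g_xkQ(x)}.
\end{equation}
We have $k\eps^2\ge C\lambda$ and $k^2\eps^4\ge C^2\sqrt n\lambda$. Hence $\theta\le C^{-1/2}$, $\theta^2\sqrt n\le\lambda/C$, and $\theta/(kW(x))\le2C^{-3/2}$ on $J$. So Lemma~\ref{lem:bin} applies to each factor, with $(p,q,w)=(kP(x),kQ(x),kW(x))$.
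\begin{itemize}
\item If $P\le W$ and $\|P-Q\|_W=O(\gamma)$, then $\log\EE\cL=O(\theta k\gamma^2)=O(\lambda/\sqrt C)\le\lambda$.
\item If $\dtv(P,Q)>\eps$, then $\log\EE\cL^{-1/2}\le-\sqrt C\lambda/(16C_0)+O(\lambda/C)\le-2\lambda$, by \eqref{eq:far} and the tameness of $Q$.
\end{itemize}
In both cases Markov's inequality shows that comparing $\cL$ with $e^{2\lambda}$ errs with probability at most $e^{-\lambda}$.

\subsection{Fine case}\label{sec:fine}

Suppose that Step 2 has not rejected. Then $\|P-P_*\|_2\le2\eps$. Since $\bar P_0$ is tame, \eqref{eq:close} gives $P\le2W$ and $\sum P/W\le2\sqrt n$. These facts hold whether or not $P$ is a PBD. Let $\Delta=\Pi(P-Q)$.

\begin{Claim}\label{clm:signal}
If $\dtv(P,\pbdn)>\eps$, then $\|\Delta\|_W^2\ge\eps^2/C_0$.
\end{Claim}
\begin{proof}
Otherwise $\|\Delta\|_1\le\eps$ by \eqref{eq:norms}. The vector $u=P-Q-\Delta$ lies in $V$, and $\|u\|_2\le5\eps\le3r$. By Theorem~\ref{thm:structure}(b), $P-\Delta=Q+u$ is within $\ell_1$ distance $\sqrt{n+1}\,r/n^3\le\eps$ of a PBD. Then $\dtv(P,\pbdn)\le\eps$, a contradiction.
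\end{proof}

\paragraph{Finishing the Fine Case:}
Put $E_j=\Pi(\bar P_j-P)$. The statistic in Step 4 equals
\[
Z=\|\Delta\|_W^2+\langle\Delta,E_2\rangle_W+\langle\Delta+E_2,E_3\rangle_W.
\]
If $\|f\|_W\le1$, then $|f/W|\le n$ and $\sum P(f/W)^2\le2$. Moreover $n\lambda/k\le\sqrt{\lambda/k}$, because $\sqrt{\lambda/k}\le\eps\le n^{-3}$. Also $\EE\|\bar P_2-P\|_W^2\le2\sqrt n/k$. Apply Lemma~\ref{lem:conc} three times, the last time conditionally on $\bar P_2$. With probability at least $1-3e^{-\lambda}$,
\begin{gather*}
\|E_2\|_W=O\big((n^{1/4}+\sqrt\lambda)/\sqrt k\big),\qquad
|\langle\Delta,E_2\rangle_W|=O\big(\|\Delta\|_W\sqrt{\lambda/k}\big),\\
|\langle\Delta+E_2,E_3\rangle_W|=O\big(\|\Delta+E_2\|_W\sqrt{\lambda/k}\big).
\end{gather*}
By the choice of $k$, this gives $Z=\|\Delta\|_W^2+O(\gamma\|\Delta\|_W+\gamma^2)$. If $P\in\pbdn$, then $Z=O(\eps^2/C)$ by Lemma~\ref{lem:select}. If $\dtv(P,\pbdn)>\eps$, then $Z>\eps^2/(2C_0)$ by Claim~\ref{clm:signal}. So for large $C$ the answer is correct in both cases.

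\subsection{Correctness and Sample Complexity}\label{sec:overall}

In the coarse case, we abort if either Poisson sample size exceeds $2k$. This has probability at most $2e^{-k/3}\le2e^{-\lambda}$. In each case the failure probabilities then add up to at most $7e^{-\lambda}=\delta$, and the algorithm draws at most $6k$ samples.

If $n<n_0$, then by Lemma~\ref{lem:conc} the empirical distribution of $O(\lambda/\eps^2)$ samples is within total variation distance $\eps/2$ of $P$, with probability at least $1-\delta$. We accept if and only if it is within $\eps/2$ of $\pbdn$. This proves the first statement of Theorem~\ref{thm:main}.

\subsection{Running Time}\label{sec:time}

Let $\delta=1/3$ and $L=\log(e/\eps)$. We may assume that $\eps$ is a power of two. As in~\cite{DKS16b}, arithmetic on $O(\log n)$-bit integers has unit cost. We use Renegar's algorithm~\cite{Ren92}. Given $m$ polynomial inequalities of degree at most $n$ in $j$ bounded real variables, with coefficients of $b$ bits, it decides feasibility and approximates a solution to $b$ bits in time $(mn)^{O(j)}b^{O(1)}$. This already handles $n<n_0$. For $n\ge n_0$ we fix a large constant $c_*$, enlarge $n_0$ accordingly, and consider two ranges.

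\paragraph{The range $n<L^{c_*}$.}
Here $\eps\le n^{-3}$, and we implement the fine case of Algorithm 1. The \emph{pattern} of a configuration lists the multiplicities of $-1$, of its distinct interior points in order, and of $1$. It determines the size of the skeleton. There are $n^{O(L)}$ patterns with $O(L)$ distinct points. For each of them, the entries of $P_T$ are polynomials of degree at most $n$ in $O(L)$ variables.

So in time $n^{O(L)}=(1/\eps)^{O(\log\log(1/\eps))}$ we can search all such configurations for one where $P_T$ satisfies a constant number of given quadratic inequalities, with coefficients of $\mathrm{poly}(L)$ bits. We round each solution to a configuration with the same pattern and with $O(L)$-bit rational points, changing $P_T$ by at most $\eps^5$. By Theorem~\ref{thm:dks}, every PBD is within $\eps^5$ of one with $O(L)$ distinct points. The steps are as follows.
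\begin{itemize}
\item For $P_*$, search within distance $3\eps/4$ of $\bar P_0$, and reject on failure. If $P\in\pbdn$, the search succeeds and $\|P-P_*\|_2\le3\eps/2$.
\item For $T_0$, let $\kappa(j)$ be the least skeleton size within distance $jr$ of $P_*$. We have $\kappa(0)=O(L)$, and a configuration with skeleton size $\kappa$ has at most $\kappa+3$ distinct points. So the search computes $\kappa(j)$. These values are even, nonincreasing and at most $n$, so $\kappa(j+2)=\kappa(j)$ for some $j\le n$. A rounded minimizer for this $j$ satisfies \eqref{eq:center}.
\item For $V$, take each basis element $v=q_aw^i/B_S$ of $V_0$. Then $\hat P_0v$ is a rational function of $z$ with rational coefficients. Reducing it modulo $z^{2n}+1$ and keeping the coefficients of $1,z,\ldots,z^n$ gives $\Lambda v$. So $V$ and $\Pi$ are computed exactly in time $\mathrm{poly}(n,L)$.
\item For $Q$, minimize $\|\Pi(\bar P_1-Q)\|_W$ to within $\zeta/2$ by binary search, over the searched configurations within distance $7\eps/4$ of $P_*$. The rounded result lies in $\cK$. If $P\in\pbdn$, it satisfies the hypothesis of Lemma~\ref{lem:select}.
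\end{itemize}

\paragraph{The range $n\ge L^{c_*}$.}
Here learning is affordable. Run the learner of Theorem~\ref{thm:dks} with accuracy $\eta=\gamma/\log^2(1/\gamma)$, and reject if it does not return a PBD $Q$ of the stated form within its time bound. This takes $L^{O(1)}/\eps^2=O(n^{1/4}/\eps^2)$ samples. Define $W$ with $a=\lfloor\mu_Q\rfloor$ and $s=\lceil1+\sigma_Q\rceil$, where $\mu_Q$ and $\sigma_Q^2$ are the mean and variance of $Q$. By Lemma~\ref{lem:envelope}(ii), $Q$ is tame.

Suppose $P\in\pbdn$ and $\dtv(P,Q)\le\eta$. The quartiles of $Q$ are approximate quartiles of both distributions. By Lemma~\ref{lem:envelope}(i), we therefore also have $s=\Theta(1+\sigma_P)$ and $|a-\mu_P|=O(s)$. The two characteristic functions differ by at most $2\eta$ and obey \eqref{eq:char}, so Fourier inversion gives $\|P-Q\|_\infty=O(\eta\sqrt{\log(1/\eta)}/s)$. By Bernstein's inequality, both distributions have mass $O(e^{-\Omega(t)})$ outside $[a-ts,a+ts]$. Splitting the sum at $t=O(\log(1/\eta))$ gives $\sum|P-Q|/W=O(s\eta\log^2(1/\eta))$. Multiplying the two bounds,
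\[
\|P-Q\|_W^2=O\big(\eta^2\log^{5/2}(1/\eta)\big)=O(\gamma^2).
\]

It remains to distinguish this from \eqref{eq:far}, and we do so without evaluating $Q$. A sample from $Q$ is a sum of $O(L)$ binomial variables, so it can be generated in time polylogarithmic in $n/\eps$ (see~\cite{FT15}). Draw independent samples from $P$ and from $Q$, with Poisson sizes of mean $k$. Let $U_x$ be the difference of the two counts of $x$, divided by $k$, and let $U'$ be an independent copy of $U$. The statistic $Z=\sum_{x\in J}U_xU'_x/W(x)$ involves only observed symbols, so it takes time $\tilde O(k)$.

The mean of $Z$ is $\Delta^2:=\sum_J(P-Q)^2/W$. With $v_x=(P(x)+Q(x))/k$, its variance is
\[
\sum_{x\in J}\frac{v_x^2+2v_x(P(x)-Q(x))^2}{W(x)^2}\le\nu^2+2\nu\Delta^2,\qquad\text{where }\nu^2=\sum_{x\in J}\frac{v_x^2}{W(x)^2}.
\]
Write $P+Q=2Q+(P-Q)$. The tameness of $Q$ and the definition of $J$ give
\[
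\nu\le\frac{2n^{1/4}+n^{1/4}\Delta\sqrt{2/\eps}}k\le\frac{2(\eps^2+\eps\Delta)}C.
\]
So $Z$ has standard deviation $O((\eps^2+\Delta^2)/\sqrt C)$. By Chebyshev's inequality, accepting when $Z\le\eps^2/(8C_0)$ errs with probability at most $1/10$. We stop any run that exceeds its expected sample size or running time by a large constant factor. Including the failure of the learner, the total error is below $1/3$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Lower Bound}\label{sec:lower}

As in~\cite{AD15}, we apply Paninski's random perturbation~\cite{Pan08} to $P_0=\mathrm{Binomial}(n,1/2)$. For small $\eps$ the perturbation no longer destroys unimodality, so we use Theorem~\ref{thm:structure} to show that it is far from $\pbdn$.

Consider a tester that uses $k$ samples. Consider also a random distribution that is more than $\eps$ away from $\pbdn$ with probability at least $0.99$. Let $\cL$ be the likelihood ratio of the resulting mixture of $k$-sample laws with respect to $P_0^{\otimes k}$. The tester rejects with probability at least $0.66$ under the mixture, and at most $\delta$ under $P_0$. By Cauchy--Schwarz, $0.66^2\le\delta\,\EE_{P_0}\cL^2$. For $\delta\le1/3$ this gives
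\begin{equation}\label{eq:second}
\log\EE_{P_0}\cL^2\ge\tfrac15\log(1/\delta).
\end{equation}

\paragraph{Large $n$.}
Let $m=\lfloor\sqrt n\rfloor$. Choose $m$ disjoint pairs $\{x_j,x_j'\}$ of integers within $2\sqrt n$ of $n/2$. At these points $P_0=\Omega(1/m)$. For $z\in\{-1,1\}^m$, let
\[
P_z=P_0+\frac{8\eps}m\sum_{j=1}^mz_j\big(\mathbf 1_{x_j}-\mathbf 1_{x_j'}\big).
\]
This is a distribution if $\eps_0$ is small, and $\|P_z-P_0\|_1=16\eps$.

Apply Theorem~\ref{thm:structure} with $P_*=P_0$ and $r=18\eps$, taking $V=\{0\}$. If $\dtv(P_z,\pbdn)\le\eps$, then a nearest PBD lies in $\cK$, so $P_z$ is within $\ell_1$ distance $3\eps$ of $\cM$. Changing one sign moves $P_z$ by $32\eps/m$ in $\ell_1$. So two sign vectors whose distributions are within $3\eps$ of the same member of $\cM$ differ in fewer than $m/4$ places. By Hoeffding's inequality, the fraction of $z$ with $\dtv(P_z,\pbdn)\le\eps$ is at most $|\cM|e^{-m/8}$. This is below $0.01$ once $n$ exceeds an absolute constant.

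Let $\alpha_j=(8\eps/m)^2\big(1/P_0(x_j)+1/P_0(x_j')\big)=O(\eps^2/m)$. For uniformly random $z$,
\[
\EE_{P_0}\cL^2=\EE_{z,z'}\Big(1+\sum_jz_jz_j'\alpha_j\Big)^k\le\prod_j\cosh(k\alpha_j)\le\exp\big(O(k^2\eps^4/m)\big).
\]
By \eqref{eq:second}, $k=\Omega(n^{1/4}\sqrt{\log(1/\delta)}/\eps^2)$. If instead we fix one far $P_z$, then $\EE_{P_0}\cL^2=(1+\sum_j\alpha_j)^k\le e^{O(k\eps^2)}$. This gives $k=\Omega(\log(1/\delta)/\eps^2)$.

\paragraph{Bounded $n\ge2$.}
Here only the bound $\Omega(\log(1/\delta)/\eps^2)$ is needed. Let
\[
P=(1-25\eps)P_0+25\eps\,(\mathbf 1_0+\mathbf 1_n)/2.
\]
Its variance is $n/4+25\eps(n^2-n)/4>n/4+3n^2\eps$. Every PBD has variance at most $n/4$, and the variances of two distributions on $[n]$ differ by at most $3n^2$ times their total variation distance. So $\dtv(P,\pbdn)>\eps$. Since $n$ is bounded, $\EE_{P_0}\cL^2=(1+O(\eps^2))^k$, and \eqref{eq:second} gives the bound. This proves Theorem~\ref{thm:lower}. \qed

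\end{document}
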